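# Robust reduced-rank regression in polynomial time on arbitrary designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In reduced-rank regression with mean-shift outliers, a nonconvex least squares estimator attains the minimax prediction rate on every design, but it is NP-hard to compute. Guarantees for tractable methods have required incoherence conditions. We remove these conditions by enlarging the model to another nonconvex class, over which dynamic programming solves penalized least squares exactly. With $n$ observations, $m$ responses, design rank $q$, coefficient rank $r$ and $J$ outliers, the resulting oracle inequality adds at most $\min\{J(q+m)\log(2r),\,rn\}$ to the minimax rate. The minimax rate is therefore attained in polynomial time when $q$ is of order $n$, and within a factor $\log(2r)$ when $m$ is at least of order $q$. A refinement removes this factor for slightly larger $m$. Under the planted sparse vector conjecture, some such restriction is necessary: when $qJ\ge r^2n^{3/2+\delta}$, every polynomial-time estimator pays the additional term $rn$, whatever the form of its output.

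## 1. Introduction

Suppose that $m$ responses and $p$ predictors are recorded on each of $n$ units and collected in $Y\in\mathbb R^{n\times m}$ and $X\in\mathbb R^{n\times p}$. She & Chen (2017) studied the model

$$Y=\Theta^*+\mathcal E,\qquad \Theta^*=XB^*+C^*, \tag{1}$$

where $B^*$ has rank at most $r$, $C^*$ has at most $J$ nonzero rows, and $\mathcal E$ is noise of level $\sigma$. The outliers may have any position and any size. The design is arbitrary, so they may also be leverage points.

Let $q$ be the rank of $X$. She & Chen showed that the minimax rate under the loss $\|\hat\Theta-\Theta^*\|_F^2$ is $\sigma^2P(r,J)$, where

$$P(r,J)=r(q+m)+Jm+J\log(en/J). \tag{2}$$

Their upper bound needs no condition on $X$. However, it concerns the global minimizer of a criterion that includes least trimmed squares, which is NP-hard (Bernholt, 2006). Their results for the convex outlier penalty and for fixed points of their algorithm both impose regularity conditions on the design.

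Similar conditions occur throughout the literature. Convex decompositions into low-rank and row-sparse parts use incoherence or bounded spikiness (Xu et al., 2012; Agarwal et al., 2012). Sharp results for robust regression typically use random designs (Dalalyan & Thompson, 2019; Gao, 2020; Adil et al., 2026) or random outlier positions (Chen et al., 2021). Without predictors, Bhaskara & Kumar (2018) avoid incoherence, but their guarantee is multiplicative in the residual sum of squares and involves a condition number.

A small example shows what can go wrong. Take $X=(n,1,\ldots,1)^T$. Let the first row of $\Theta^*$ be zero and the others equal $b^T$, so that $q=r=J=1$, and let the noise entries be independent $N(0,\sigma^2)$. For the group lasso penalty on $C$ at level $\lambda>0$, stationarity forces the first residual to have norm below $\lambda$. Hence $\hat B$ stays bounded as $b\to\infty$ along a unit vector $v$, and the error in each other row tends to its noise minus $\lambda v^T$. The worst-case risk is thus at least $\sigma^2(n-1)m$, whereas (2) is of order $m+\log n$.

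We ask when (2) can be attained on every design in polynomial time. Table 1 summarizes our answer. Both data sets and all simulation models of She & Chen have $q\le1.5m$.

**Table 1.** Rates attained in polynomial time on every design, in units of $\sigma^2$.

| Regime | Rate | Optimality |
|---|---|---|
| $q\gtrsim n$ | $P(r,J)$ | minimax |
| $m\gtrsim q$ | $P(r,J)\log(2r)$ | minimax within $\log(2r)$ |
| $m\gtrsim(q+\log n)\log^2(2r)$ | $P(r,J)$ | minimax |
| $qJ\ge r^2n^{3/2+\delta}$ | $P(r,J)+rn$ | best worst-case rate in polynomial time, under Assumption 1 |

Section 2 constructs the enlarged model, and Section 3 gives the risk bounds. Section 4 describes the algorithm and a tuning rule that does not use $\sigma$. Section 5 gives the computational lower bounds and states what remains open. Proofs are in the Appendix.

We write $r(A)$ for the rank of $A$, $J(A)$ for its number of nonzero rows, and $s_1(A)\ge s_2(A)\ge\cdots$ for its singular values. The orthogonal projection onto a subspace $S$ is $\mathcal P_S$. An interval is a nonempty set of consecutive integers in $[n]=\{1,\ldots,n\}$. For an interval $I$, $X_I$ is the corresponding submatrix of rows, and $\mathbb R^I\subset\mathbb R^n$ is the space of vectors supported on $I$. The symbol $\lesssim$ hides universal constants, $a\wedge b=\min(a,b)$, and $0\log(en/0)=0$. Throughout, $n\ge2$ and $1\le r\le q\wedge m$.

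**Definition 1 (Width).** The width of $X$ is

$$w=\max_{1\le i<n}\{r(X_{[1,i]})+r(X_{[i+1,n]})-q\}.$$

The quantity in braces is the dimension of the intersection of the two row spaces, so $w\le q\wedge(n-q)$. The width is bounded for sorted one-way layouts and for sorted spline designs of fixed degree. All upper bounds below remain true with $q$ in place of $w$.

## 2. A Tractable Enlargement of the Model

### 2.1 Motivation

The loss does not require us to say which rows are outliers. It is enough to place $\Theta^*$ in a class of small dimension that can be searched exactly. Two observations lead to such a class.

First, cut the rows into $\lceil J/r\rceil$ intervals containing at most $r$ outliers each. On each interval $\Theta^*$ has rank at most $2r$. This description has about $r(n+m)+Jm$ parameters and makes no use of $X$.

Second, cutting at every outlier leaves intervals on which the regression holds exactly. Separate fits on these intervals would cost $rJ(q+m)$ parameters. But the contrast between the fits on two adjacent intervals annihilates $XB^*$, so its rank is at most the number of outliers in them. If the contrasts are arranged in a balanced tree, each outlier affects only a few of them.

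### 2.2 The forest framework

For an interval $I$ with $|I|\ge2$, let $V_I=\{\mathcal P_{\mathbb R^I}Xb:b\in\mathbb R^p\}$. For a singleton, let $V_I=\mathbb R^I$. A split $\nu$ divides $I$ into adjacent intervals $I_1$ and $I_2$. Its contrast space is the orthogonal complement

$$D_\nu=(V_{I_1}\oplus V_{I_2})\ominus V_I .$$

The number $r(X_{I_1})+r(X_{I_2})-r(X_I)$ is the dimension of the intersection of the row spaces of $X_{I_1}$ and $X_{I_2}$. Allowing for singletons, we get

$$\dim D_\nu\le w+2. \tag{3}$$

A *forest* partitions $[n]$ into intervals called roots, and then splits each root recursively, possibly not at all. An unsplit root may be declared *free*. The forest has one subspace $D_\nu$ for each split and one subspace for each root $I$, namely $\mathbb R^I$ if the root is free and $V_I$ otherwise.

The final intervals are called leaves. If there are $h+1$ leaves, the forest has $h$ *cu/ts* between them and $h+1$ subspaces $S_0,\ldots,S_h$. By induction on the splits, these subspaces are mutually orthogonal. When no root is free, their sum is the direct sum of the spaces $V_I$ over the leaves.

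**Definition 2 (Forest model).** A forest and nonnegative integers $k_0,\ldots,k_h$ define the model

$$\mathcal M=\Big\{\sum_{j=0}^h\Theta_j:\ \Theta_j=\mathcal P_{S_j}\Theta_j,\ r(\Theta_j)\le k_j\Big\}, \tag{4}$$

whose complexity is

$$K(\mathcal M)=\sum_{j=0}^hk_j(\dim S_j+m)+h\log(en/h).$$

For a constant $A$, our estimator $\hat\Theta$ solves

$$\min_{\mathcal M}\ \min_{\Theta\in\mathcal M}\ \|Y-\Theta\|_F^2+A\sigma^2K(\mathcal M). \tag{5}$$

It uses neither $r$ nor $J$. The cost of the enlargement is measured by

$$L=\log(2+r\wedge J\wedge w),\qquad Q(r,J)=\min\{J(w+m)L,\ rn\}.$$

**Theorem 1.** *For every $X$, every matrix $XB+C$ with $r(B)\le r$ and $J(C)\le J\le n$ belongs to a forest model with $K(\mathcal M)\lesssim P(r,J)+Q(r,J)$.*

**Remark 1.** The rows may be taken in any order. The intervals are a computational device, and the outliers need not be clustered.

### 2.3 Connections

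Dynamic programming for segmented regression goes back to Bellman (1961); see Acharya et al. (2016) for risk bounds. The spaces $D_\nu$ are versions, for a general design, of the multiwavelets of Alpert (1993) and of unbalanced Haar wavelets (Fryzlewicz, 2007). Optimizing over trees is the best-basis method of Coifman & Wickerhauser (1992) and Donoho (1997). The width is known in coding theory as trellis state complexity.

The new step is Theorem 1. It embeds an outlier model, which has no sequential structure, into a class to which these tools apply.

## 3. Nonasymptotic Analysis

Let $X$ and $\Theta^*$ be deterministic, and assume that

$$E\exp\langle\mathcal E,U\rangle\le\exp(\sigma^2\|U\|_F^2/2)\qquad(U\in\mathbb R^{n\times m}). \tag{6}$$

This allows correlated responses.

**Theorem 2.** *Let $A$ be a sufficiently large universal constant. For every design $X$ and every $\Theta^*\in\mathbb R^{n\times m}$, the estimator (5) satisfies*

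$$E\|\hat\Theta-\Theta^*\|_F^2\lesssim\inf_{r,J}\ \inf_{r(B)\le r,\ J(C)\le J}\Big[\|XB+C-\Theta^*\|_F^2+\sigma^2\{P(r,J)+Q(r,J)\}\Big].$$

Apart from $Q$, this is the oracle inequality in Theorem 4 of She & Chen (2017), and it is adaptive in $r$ and $J$.

Their Theorem 5 shows that every estimator has worst-case risk $\gtrsim\sigma^2P(r,J)$ under independent $N(0,\sigma^2)$ noise. It assumes $1\le J\le n/2$, $r(q+m-r)\ge8$, and that the nonzero singular values of $X$ are comparable. The last condition can be dropped, because the set of means depends only on the column space of $X$.

**Corollary 1.** *Under (1), the risk of $\hat\Theta$ is $O\{\sigma^2P(r,J)\}$ in each of the following cases:*

1. *$q\gtrsim n$;*
2. *$w$ is bounded;*
3. *$m\gtrsim w$ and $r\wedge J$ is bounded.*

*Whenever $m\gtrsim w$, and in particular whenever $m\gtrsim q$, the risk is $O\{\sigma^2P(r,J)\log(2r)\}$.*

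**Remark 2.** The first case covers every design of full row rank, which is the usual situation when $p\ge n$. It includes denoising a low-rank matrix with arbitrary outlying rows, without incoherence.

The factor $L$ multiplies $Jm$ because the response direction of an outlier is estimated again at each level of the tree. A second stage can share this work.

Suppose the noise entries are independent $N(0,\sigma^2)$. Adding and subtracting an independent copy of the noise gives two independent observations $Y^{(1)}$ and $Y^{(2)}$, each with variance $2\sigma^2$. Let $\mathcal F(I,h,d)$ consist of all $d$-dimensional spaces $\bigoplus_\nu\mathcal L_\nu$, where $\mathcal L_\nu\subset D_\nu$ and $\nu$ ranges over a tree on $I$ with $h$ splits.

- In the first stage, for each nonempty family, let $\hat{\mathcal L}(I,h,d)$ maximize $\|\mathcal P_{\mathcal L}Y^{(1)}\|_F$ over $\mathcal F(I,h,d)$.
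- In the second stage, consider the models (4) obtained by partitioning $[n]$ into intervals and giving each interval one space $S_j=V_I\oplus\hat{\mathcal L}(I,h,d)$. Their complexity is $\sum_j\{k_j(\dim S_j+m)+\log(en)\}$. Let $\tilde\Theta$ solve (5) over these models, with data $Y^{(2)}$ and variance $2\sigma^2$.

**Theorem 3.** *Under (1) with independent $N(0,\sigma^2)$ noise, for every design,*

$$E\|\tilde\Theta-\Theta^*\|_F^2\lesssim\sigma^2\{r(q+m)+Jm+J(q+\log n)L^2\}\qquad(J\ge1).$$

*In particular, $\tilde\Theta$ attains the minimax rate when $m\gtrsim(q+\log n)\log^2(2r)$.*

**Remark 3.** These bounds control the total squared error in estimating $B^{*T}x_i$ over all clean rows, including those of high leverage. They do not identify $B^*$ or the outliers. On an arbitrary design, neither need be identifiable.

## 4. Computation and Tuning

For a subspace $S$, define the gain

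$$G(S)=\sum_l\{s_l^2(\mathcal P_SY)-A\sigma^2(\dim S+m)\}_+ .$$

A maximum over an empty set is $-\infty$.

**Algorithm 1.**

(a) Set $T(I,0)=0$. In increasing order of $|I|$, compute for $h\ge1$

$$T(I,h)=\max_{\nu=(I_1,I_2)}\ \max_{h_1+h_2=h-1}\{G(D_\nu)+T(I_1,h_1)+T(I_2,h_2)\}.$$

(b) Set $U(I,0)=\max\{G(V_I),G(\mathbb R^I)\}$, and $U(I,h)=G(V_I)+T(I,h)$ for $h\ge1$.

(c) For $i=1,\ldots,n$, let $F(i,h)$ be the larger of $U([1,i],h)$ and

$$\max_{1\le i'<i}\ \max_{h_1+h_2=h-1}\{F(i',h_1)+U([i'+1,i],h_2)\}.$$

(d) Maximize $F(n,h)-A\sigma^2h\log(en/h)$ over $h$, and trace back the forest. In each of its subspaces $S$, retain the singular components of $\mathcal P_SY$ that contribute to $G(S)$. Return their sum.

**Theorem 4.** *Algorithm 1 returns a global minimizer of (5), using $O(n^3)$ singular value decompositions and $O(n^5)$ operations for the recursions. The estimator $\tilde\Theta$ can also be computed in polynomial time.*

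These counts do not depend on the size of the outliers or the conditioning of $X$. Solving (5) only to additive accuracy $\sigma^2$ changes the risk bound by $O(\sigma^2)$, so polynomially many bits of precision suffice.

When $\sigma$ is unknown, we adapt the predictive information criterion of She & Chen (2017, Theorem 9). Let $\check\Theta$ minimize

$$\frac{\|Y-\Theta\|_F^2}{mn-AK(\mathcal M)}\quad\text{over }\Theta\in\mathcal M\text{ and forest models with }AK(\mathcal M)<mn. \tag{7}$$

**Theorem 5.** *The estimator $\check\Theta$ is computable in polynomial time. Suppose (1) holds with independent $N(0,\sigma^2)$ noise, and let $K^*$ be the complexity of the model given by Theorem 1. If $A$ is a sufficiently large universal constant and $AK^*\le mn/2$, then for every $t\ge0$,*

$$\|\check\Theta-\Theta^*\|_F^2\lesssim\sigma^2\{P(r,J)+Q(r,J)+t\}$$

*with probability at least $1-e^{-t}-2e^{-mn/16}$.*

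## 5. Computational Lower Bounds

In this section the noise entries are independent $N(0,1)$. Let $\mathcal R$ be the risk of an estimator, maximized over $X\in\mathbb R^{n\times q}$, $r(B^*)\le r$ and $J(C^*)\le J$. The estimator may be randomized, may know $r$ and $J$, and may output any matrix. Hardness of a particular optimization problem does not constrain such estimators, as Theorem 2 illustrates.

Dimension sequences are assumed computable in polynomial time. Real numbers are read to polynomially many bits.

For the first assumption, let $G\in\mathbb R^{N\times d}$ have independent standard normal entries, and let $u$ be uniform on the unit sphere of $\mathbb R^d$. Define $v\in\mathbb R^N$ by

$$v_i=\{(1-\tau^2)/\rho\}^{1/2}b_ig_i+\tau\xi_i,\qquad\tau=N^{-4}.$$

Here $b_i$ is Bernoulli with mean $\rho$, $g_i$ and $\xi_i$ are standard normal, and all variables are independent.

**Assumption 1 (Planted sparse vector).** Fix $\delta>0$. If $d\le N$, $\rho\le1/2$ and $d\rho\ge N^{1/2+\delta}$, no polynomial-time test distinguishes

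$$W=G\qquad\text{from}\qquad W=G(I_d-uu^T)+vu^T$$

with both error probabilities tending to zero.

Spectral algorithms and low-degree lower bounds for this family of problems meet at $d\rho\approx N^{1/2}$ (Mao & Wein, 2021; Chen & d'Orsi, 2022; Diakonikolas et al., 2024). The assumption is a conjecture. Low-degree bounds do not prove it, and they can be misleading in other problems (Jia & Vijayaraghavan, 2026).

**Theorem 6.** *Let $N\to\infty$, with $q\le N/2$, $J\le N\le n$, and $n$ and $m$ bounded by a polynomial in $N$. Suppose that $qJ\ge r^2N^{3/2+\delta}$ for a fixed $\delta>0$. Under Assumption 1, no polynomial-time estimator has $\mathcal R=o(rN)$.*

Taking $N=n$ and using Theorem 2 and the minimax lower bound gives the following.

**Corollary 2.** *Suppose that $q,J\le n/2$, $m\le n^{O(1)}$ and $qJ\ge r^2n^{3/2+\delta}$. Algorithm 1 has $\mathcal R\lesssim P(r,J)+rn$. Under Assumption 1, no polynomial-time estimator has $\mathcal R=o\{P(r,J)+rn\}$.*

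For example, take $m=r=1$ and $q=J=\lfloor n^{4/5}\rfloor$. The minimax rate is $n^{4/5}\log n$, but no polynomial-time estimator improves on the rate $n$ obtained by returning $Y$. More generally, if $m\le q^{1/2-\delta}$, choosing $r=1$, $N=n=q^{1+\gamma}$ and $J=q^{1/2+2\gamma}$ with small $\gamma>0$ gives a polynomial gap.

A smaller gap follows from a standard cryptographic assumption, even with few predictors.

**Assumption 2 (Noisy parity).** Let $s$ and $a_1,a_2,\ldots$ be independent and uniform on $\{0,1\}^\ell$. Let $b_i$ be $(-1)^{\langle a_i,s\rangle}$, flipped independently with probability $1/4$. For some $\alpha>1/2$, no test running in time $2^{\ell^\alpha}$ distinguishes the pairs $(a_i,b_i)$ from pairs with independent uniform signs, with both error probabilities tending to zero.

The algorithm of Blum et al. (2003) for this problem takes time $2^{O(\ell/\log\ell)}$.

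**Theorem 7.** *Under Assumption 2, there are $c>0$ and a sequence of dimensions with $m=r=1$, $q=n^{o(1)}$ and $J\le n\exp\{-(\log n)^c\}$, along which no polynomial-time estimator has $\mathcal R=o(n/\log^2n)$. Hence none is within a polylogarithmic factor of (2) in all dimensions.*

**Remark 4.** The lower bound of Zhang et al. (2014) for sparse regression concerns estimators with sparse output, and that of Hardt & Moitra (2013) concerns recovery of the inlier subspace. To treat unrestricted output, Theorem 6 regresses one column on the others, as Bresler et al. (2018), Buhai et al. (2024) and Kelner et al. (2024) do for sparse regression. Theorem 7 uses interpolation of parities (Daniely, 2016; Alman & Williams, 2017) and a conversion to Gaussian noise in the style of Ma & Wu (2015).

**Remark 5.** We have not determined the polynomial-time rate in every regime. For $m=r=1$, the additional term is at most $n\wedge qJ$. In the range of Theorem 6, it is at least $n\wedge(qJ)^{2/3-\delta}$ whenever this dominates (2). Correspondingly, the number of responses at which the polynomial gap disappears lies between $q^{1/2}$ and $q$.

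## Appendix A. Proofs

### A.1 A model selection lemma

The lemma follows the approach of Birgé & Massart (2001) and Bunea et al. (2011). We use Lemma 3.1 of Candès & Plan (2011): the $d\times m$ matrices of rank at most $k$ and unit Frobenius norm contain an $\epsilon$-net of size at most $(9/\epsilon)^{(d+m+1)k}$.

**Lemma 1.** *Consider a deterministic countable collection of models of the form (4), each with mutually orthogonal subspaces. Suppose their complexities satisfy*

$$K(\mathcal M)\ge\sum_jk_j(\dim S_j+m),\qquad\sum_{\mathcal M}e^{-5K(\mathcal M)}\le25.$$

*Under (6), there is a universal $c_0$ such that, with probability at least $1-e^{-t}$, for all $\mathcal M$ and $\Theta\in\mathcal M$,*

$$2|\langle\mathcal E,\Theta-\Theta^*\rangle|\le\tfrac12\|\Theta-\Theta^*\|_F^2+c_0\sigma^2\{K(\mathcal M)+1+t\}. \tag{8}$$

*On this event, if $A\ge c_0$, the solution of (5) satisfies*

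$$\|\hat\Theta-\Theta^*\|_F^2\le\inf_{\mathcal M,\ \Theta\in\mathcal M}\big[3\|\Theta-\Theta^*\|_F^2+4A\sigma^2\{K(\mathcal M)+1+t\}\big]. \tag{9}$$

*Proof.* Fix $\mathcal M$, write $K=K(\mathcal M)$, and let

$$Z=\sup\{|\langle\mathcal E,U\rangle|:U\in\mathcal M,\ \|U\|_F\le1\}.$$

The difference of two elements of $\mathcal M$ has block ranks at most $2k_j$. By the singular value decomposition, it is a sum of two orthogonal elements of $\mathcal M$. Hence

$$|\langle\mathcal E,\Theta-\Theta'\rangle|\le\sqrt2\,Z\,\|\Theta-\Theta'\|_F\qquad(\Theta,\Theta'\in\mathcal M). \tag{10}$$

Take a $1/8$-net for each nontrivial normalized block, and a $1/8$-net for the unit vector of block norms. Together they give a $1/4$-net $\mathcal N$ of the unit elements of $\mathcal M$, with $|\mathcal N|\le e^{cK}$. By (10), $Z\le2\max_{U\in\mathcal N}|\langle\mathcal E,U\rangle|$.

Let $\Theta_{\mathcal M}$ be a point of the closed set $\mathcal M$ nearest to $\Theta^*$. Let $U_{\mathcal M}$ be the unit matrix in the direction $\Theta_{\mathcal M}-\Theta^*$, or zero if these coincide. For $\Theta\in\mathcal M$ we have $\|\Theta-\Theta_{\mathcal M}\|_F\le2\|\Theta-\Theta^*\|_F$, so

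$$|\langle\mathcal E,\Theta-\Theta^*\rangle|\le\big(2\sqrt2\,Z+|\langle\mathcal E,U_{\mathcal M}\rangle|\big)\|\Theta-\Theta^*\|_F .$$

By (6), $\mathrm{pr}(|\langle\mathcal E,U\rangle|>\sigma x)\le2e^{-x^2/2}$ when $\|U\|_F\le1$. Apply this to $\mathcal N\cup\{U_{\mathcal M}\}$ with $x^2=2\{(c+5)K+t+\log100\}$. The total failure probability over all models is at most $e^{-t}$. The inequality $2ab\le a^2/2+2b^2$ now gives (8).

If $\hat K$ is the selected complexity, optimality gives

$$\|\hat\Theta-\Theta^*\|_F^2+A\sigma^2\hat K\le\|\Theta-\Theta^*\|_F^2+A\sigma^2K+2\langle\mathcal E,\hat\Theta-\Theta^*\rangle-2\langle\mathcal E,\Theta-\Theta^*\rangle .$$

Applying (8) twice proves (9). ∎

### A.2 Proof of Theorem 1

The bound is increasing in $J$, so assume $J=J(C)$. Put $\Theta=XB+C$. If $J=0$, use the single root $[n]$ with rank $r$.

Otherwise, choose $R=\lceil J/r\rceil$ roots, each containing between one and $r$ outliers. Then $r(R-1)<J$, and $\Theta$ has rank at most $2r$ on each root. We give two constructions.

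*Free roots.* Declare every root free and give it rank $2r$. This model contains $\Theta$, and

$$K\le2rn+2rRm+J\log(en/J)\lesssim P(r,J)+rn .$$

*Balanced trees.* Within each root, split any interval containing at least two outliers so that the outliers are divided as evenly as possible. When an interval contains exactly one outlier, isolate it by at most two further splits.

A root with $j$ outliers uses at most $3j-1$ splits. Thus $h\le3J$, and $h\log(en/h)\le3J\log(en/J)$.

Every leaf is either a singleton or has no outliers. The columns of $\Theta$ therefore lie in the sum of the subspaces of the forest. It remains to bound the ranks of the components.

Consider a split $\nu$ of an interval $I$ containing $j_\nu$ outliers. The space $D_\nu$ lies in $\mathbb R^I$ and is orthogonal to $V_I$. Hence $\mathcal P_{D_\nu}X=0$, and (3) gives

$$k_\nu:=r(\mathcal P_{D_\nu}\Theta)=r(\mathcal P_{D_\nu}C)\le j_\nu\wedge(w+2).$$

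Fix a root with $j$ outliers and let $a=j\wedge(w+2)$. Balanced splits occur only at depths $l$ with $2^l<j$, and their ranks at depth $l$ sum to at most $j\wedge2^la$. Depths with $2^la\le j$ contribute at most $2j$ in total. There are at most $1+\log_2a$ other depths. The isolating splits contribute at most $2j$. Summing over the splits in this root,

$$\sum_\nu k_\nu\le j(5+\log_2a)\lesssim jL. \tag{11}$$

All contrast spaces together therefore contribute $O\{J(w+m)L\}$ to $K$.

Each root component has rank at most $2r$. The row space of a root meets that of all preceding rows in dimension at most $w$. Adding the roots from left to right gives $\sum_I\dim V_I\le q+(R-1)w+R$. The roots thus contribute at most

$$2r\{q+(R-1)w+R(m+1)\}\lesssim r(q+m)+J(w+m).$$

Taking the better construction proves the theorem. ∎

### A.3 Proof of Theorem 2

There are at most $(en/h)^h$ choices of $h$ cuts. The number of ordered binary forests on $h+1$ leaves is a Catalan number, and is at most $4^{h+1}$. There are at most $2^{h+1}$ ways to declare roots free. For each subspace, $\sum_{k\ge0}e^{-5k(\dim S+m)}\le2$. Therefore

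$$\sum_{\mathcal M}e^{-5K(\mathcal M)}\le\sum_{h=0}^{n-1}16^{h+1}(en/h)^{-4h}\le\frac{16}{1-16e^{-4}}<25 .$$

Apply (9) to the model given by Theorem 1 and integrate over $t$. ∎

### A.4 Proof of Theorem 3

Rescale so that $Y^{(1)}$ and $Y^{(2)}$ have unit noise variance. Given the preceding intervals, a second-stage interval is specified by its right endpoint and $(h,d)$, which leaves at most $n^3$ choices. The sum in Lemma 1 is thus at most $\sum_{R\ge1}\{2n^3(en)^{-5}\}^R<1$. So the lemma applies conditionally on $Y^{(1)}$. If $C^*=0$, the single space $V_{[n]}$ gives the result.

Otherwise, take the balanced trees of Section A.2. For a root $I$ with $j\le r$ outliers, let $\mathcal L^*$ be the direct sum of the column spaces of the matrices $\mathcal P_{D_\nu}\Theta^*$. By (11), $\mathcal L^*\in\mathcal F(I,h,d)$ with $h\le3j$ and $d\lesssim jL$. Write $\hat{\mathcal L}=\hat{\mathcal L}(I,h,d)$.

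As the comparison matrix in (9), project $\Theta^*$ onto $V_I\oplus\hat{\mathcal L}$ on each root. Each block has rank at most $2r$, so the total complexity is

$$\lesssim(r+J)(q+m)+rJL+J\log(en).$$

Since $r\le q$, this is within the claimed bound. It remains to bound the approximation error.

Fix a root and put

$$Z=(\mathcal P_{\mathbb R^I}-\mathcal P_{V_I})\Theta^*,\qquad b=\|Z-\mathcal P_{\hat{\mathcal L}}Z\|_F,\qquad H=dq+j\log(en).$$

The squared approximation error on this root is $b^2$. The matrix $Z$ has rank at most $j$, and its columns lie in $\mathcal L^*$. Let $\mathcal E_1$ be the noise in $Y^{(1)}$. Expanding $\|\mathcal P_{\hat{\mathcal L}}Y^{(1)}\|_F^2\ge\|\mathcal P_{\mathcal L^*}Y^{(1)}\|_F^2$ gives

$$b^2\le2\langle\mathcal E_1,\mathcal P_{\hat{\mathcal L}}Z-Z\rangle+\|\mathcal P_{\hat{\mathcal L}}\mathcal E_1\|_F^2-\|\mathcal P_{\mathcal L^*}\mathcal E_1\|_F^2. \tag{12}$$

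The rows of $Z$ and $\mathcal P_{\hat{\mathcal L}}Z$ lie in a fixed space of dimension at most $j\le q$. Use orthonormal coordinates on that space as the responses. Then $\mathcal P_{\hat{\mathcal L}}Z$ lies in a forest model with at most $h+2$ cuts and complexity $O(H)$. Apply (8) with $Z$ in place of $\Theta^*$ and integrate. The first term on the right of (12) has expectation at most $Eb^2/2+O(H)$.

For the second term, fix a tree and the dimensions $k_\nu=\dim\mathcal L_\nu$. The supremum of $\|\mathcal P_{\mathcal L}\mathcal E_1\|_F$ over the corresponding spaces is a 1-Lipschitz function of $\mathcal E_1$. Its square is at most $\sum_\nu k_\nu s_1^2(\mathcal P_{D_\nu}\mathcal E_1)$.

The spectral norm of an $a\times m$ standard normal matrix has mean at most $\sqrt a+\sqrt m$ and variance at most one. Hence this supremum has mean at most $\sqrt d\,(\sqrt m+\sqrt{q+2}+1)$.

There are at most $n^h4^{h+1}2^{d+h}=e^{O(H)}$ choices of tree and dimensions. Gaussian concentration and a union bound give

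$$E\|\mathcal P_{\hat{\mathcal L}}\mathcal E_1\|_F^2\le(\sqrt{dm}+c\sqrt H)^2 .$$

The last term of (12) has expectation exactly $dm$, so the leading terms cancel:

$$Eb^2\lesssim H+\sqrt{dmH}\lesssim jm+(1+d/j)H\lesssim jm+j(q+\log n)L^2 .$$

Summing over the roots completes the proof. ∎

### A.5 Proofs of Theorems 4 and 5

By orthogonality and the Eckart–Young theorem,

$$\min_{\Theta\in\mathcal M}\|Y-\Theta\|_F^2=\|Y\|_F^2-\sum_j\sum_{l\le k_j}s_l^2(\mathcal P_{S_j}Y). \tag{13}$$

After optimizing the ranks, the criterion (5) for a given forest is

$$\|Y\|_F^2-\sum_jG(S_j)+A\sigma^2h\log(en/h).$$

Step (a) conditions on the first split of a tree, and step (c) on the last root of a forest. By induction, they maximize the total gain for each $h$. There are $O(n^3)$ splits, and $O(n^2)$ pairs $(h_1,h_2)$ for each.

For the first stage of $\tilde\Theta$, add $d$ as an index in step (a). Choosing $\dim\mathcal L_\nu=k\le\dim D_\nu$ has gain $\sum_{l\le k}s_l^2(\mathcal P_{D_\nu}Y^{(1)})$. The second stage is a segmentation problem with additive costs, and is solved as in step (c). This proves Theorem 4.

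For (7), add the integer $\sum_jk_j(\dim S_j+m)\le mn$ as an index in the recursions, and use the unpenalized gains in (13). This gives the smallest residual sum of squares for every value of that integer and of $h$, and hence the minimizer.

With probability at least $1-2e^{-mn/16}$, we have $mn\sigma^2/2\le\|\mathcal E\|_F^2\le2mn\sigma^2$. Let $\check K$ be the selected complexity. On this event, comparison with $\Theta^*$ gives

$$\|Y-\check\Theta\|_F^2-\|\mathcal E\|_F^2\le\frac{A\|\mathcal E\|_F^2(K^*-\check K)}{mn-AK^*}\le4A\sigma^2K^*-\tfrac12A\sigma^2\check K .$$

The left side equals $\|\check\Theta-\Theta^*\|_F^2-2\langle\mathcal E,\check\Theta-\Theta^*\rangle$. Applying (8) with $A\ge2c_0$ proves Theorem 5. ∎

### A.6 Proof of Theorem 6

Suppose that $\mathcal R=o(rN)$. Set $d=\lfloor q/r\rfloor+1$ and $\rho=J/(2rN)$. Then $d\le N$, $\rho\le1/2$ and $d\rho\ge N^{1/2+\delta}/2$, so Assumption 1 applies with $\delta/2$.

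*The test.* Given $W$, choose $k$ uniformly from $[r]$ and set $W_k=W$. Draw the other matrices among $W_1,\ldots,W_r$ independently from the planted distribution. Write $W_j=(\theta_j,X_j)$, where $\theta_j$ is the first column.

Form $X=(X_1,\ldots,X_r)$ and $\Theta=(\theta_1,\ldots,\theta_r)$, padded with zeros to sizes $n\times q$ and $n\times m$. Run the estimator on $X$ and $Y=\Theta+\mathcal E$, with fresh noise. Let $\hat\theta_j$ be the first $N$ entries of its $j$th output column. Declare $W$ planted if $\|\hat\theta_k-\theta_k\|^2\le N/4$.

*The null case.* Here $\theta_k$ is standard normal and independent of $X$ and the other $\theta_j$. Given $k$ and the input to the estimator, it is normal with covariance $I_N/2$. By Anderson's inequality, the test declares $W$ planted with probability at most $\mathrm{pr}(\chi_N^2\le N/2)\to0$.

*The planted case.* Now $W_ju_j=c_j+\tau\xi_j$, where $c_j$ is the sparse part of the planted vector. Write $u_j=(u_{j1},\bar u_j^T)^T$. Then

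$$\theta_j=-X_j\bar u_j/u_{j1}+c_j/u_{j1}+\tau\xi_j/u_{j1}. \tag{14}$$

The following three events have probability tending to one.

- The $c_j$ have at most $J$ nonzero entries in total. Their number is binomial with mean $J/2\to\infty$.
- All $|u_{j1}|\ge N^{-2}$. The failure probability is $O(r\sqrt d\,N^{-2})=O(1/N)$.
- We have $\sum_j\|\xi_j\|^2\le2rN$.

Condition on $W_1,\ldots,W_r$ and their hidden variables, and suppose these events hold. Dropping the last term of (14) gives a matrix $\Theta^*$ in the model (1), with

$$\|\Theta-\Theta^*\|_F^2\le2\tau^2rN^5\le N^{-2}.$$

Rounding $X$ to sufficiently many bits adds an error of smaller order. The conditional law of $Y$ is therefore within $o(1)$ in total variation of the law of $\Theta^*+\mathcal E$.

Under the latter law, the bounded variable

$$\Lambda=\frac1r\sum_{j=1}^r\min\{1,\|\hat\theta_j-\theta_j\|^2/N\}$$

has expectation at most $\{2\mathcal R+o(1)\}/(rN)=o(1)$. Hence $E\Lambda=o(1)$ under the actual law as well.

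In the planted case the $W_j$ are independent and identically distributed, so $k$ is independent of them and of the output. The test errs with probability at most $4E\Lambda\to0$. This contradicts Assumption 1. ∎

### A.7 Proof of Theorem 7

Fix $1/2<\beta<\gamma<\alpha\wedge1$, and set $n=\lceil2^{\ell^\gamma}\rceil$ and $t=\lceil\ell^\beta\rceil$. Let the $i$th row of $X$ list all multilinear monomials of degree at most $t$ in $a_i$. Then $q\le(\ell+1)^t=n^{o(1)}$.

Let $z_i=\langle a_i,s\rangle$, computed over the integers, and let $\chi_i=(-1)^{z_i}$. By Hoeffding's inequality,

$$\mathrm{pr}\big(|z_i-\|s\|_1/2|>t/2\big)\le\epsilon:=2\exp\{-t^2/(2\ell)\}.$$

At most $t+1$ integers lie within $t/2$ of $\|s\|_1/2$, and a polynomial of degree at most $t$ interpolates $(-1)^z$ on them. Thus, with probability tending to one, $\chi$ differs from a vector in the column space of $X$ in at most $J=\lceil n\sqrt\epsilon\rceil$ entries. This $J$ has the stated size for any $c<(2\beta-1)/\gamma$.

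Put $\mu=1/\log n$, and let $\phi_{\pm1}$ be the densities of $N(\pm\mu,1)$. Define

$$f_b=(3\phi_b-\phi_{-b})/2\qquad(b=\pm1).$$

The function $f_b$ integrates to one and is nonnegative for $|y|\le(\log3)/(2\mu)$. Its negative part has mass $o(1/n)$. Draw $y_i$ from the normalized positive part of $f_{b_i}$. Run the estimator on $(X,y)$ to obtain $\hat\theta$, and compute

$$T=n^{-1}\sum_ib_i\operatorname{sign}(\hat\theta_i).$$

In the parity case, use the identity $\frac34f_b+\frac14f_{-b}=\phi_b$. It shows that, given $s$ and the $a_i$, the law of $y$ is within $o(1)$ in total variation of $N(\mu\chi,I_n)$. If $\mathcal R=o(n\mu^2)$, then with probability tending to one, $\operatorname{sign}(\hat\theta_i)=\chi_i$ for all but $o(n)$ indices. Hence $T\to1/2$ in probability.

In the uniform case, $\max_i|y_i|\le3\sqrt{\log n}$ with probability tending to one. On this event, given $(X,y)$, the $b_i$ are independent with means

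$$\frac{f_1(y_i)-f_{-1}(y_i)}{f_1(y_i)+f_{-1}(y_i)}=2\tanh(\mu y_i)=o(1).$$

Hence $T\to0$ in probability.

Comparing $T$ with $1/4$ distinguishes the two cases in time $n^{O(1)}\le2^{\ell^\alpha}$. This contradicts Assumption 2. ∎
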